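\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}
\newcommand{\ARE}{{\rm ARE}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\sd}{{\rm sd}}

\begin{document}

\title{\bf Sharp Efficiency Bounds for Minimum $S$-Divergence Estimators in Log-Concave Natural Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Efficiency Bounds for the MSDE}
\institute{}
\maketitle

\begin{abstract}
The asymptotic variance of the minimum $S$-divergence estimator at the model is that of the minimum density power divergence estimator with tuning parameter $\alpha$. We bound the resulting efficiency over all natural exponential families with log-concave Lebesgue densities. For one parameter and $0\le\alpha\le1$ we find the exact worst case, which is about $96.8\%$ at $\alpha=0.1$ and $85.8\%$ at $\alpha=0.25$. In dimension $p$ the efficiency is at least $\{(1+2\alpha)/(1+\alpha)^2\}^{2p+2}$ for all $\alpha\ge0$, and the exponent is best possible. For log-concave families on the integers, a positive uniform bound exists if and only if $\alpha\le1$. In that range the continuous constant is the limiting worst case as the variance grows.
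\end{abstract}

\section{Introduction}

Robust estimators based on density divergences give up some efficiency at the model in return for protection against outliers. In the density power divergence (DPD) of Basu et al.~(1998), the score of each observation is weighted by the power $f_\theta^\alpha$ of the model density. The $S$-divergence family of Ghosh et al.~(2017) adds a second parameter $\lambda$ and includes the power divergences of Cressie and Read (1984). For discrete models, Ghosh (2015) found that $\lambda$ does not enter the asymptotic variance at the model. The loss of efficiency is thus governed by $\alpha$ alone.

The case for these methods depends on that loss being small when $\alpha$ is small. The evidence comes from computations in particular models. Basu et al.~(1998) give several, and Ghosh (2015) tabulates the Poisson and geometric models before recommending $0.1\le\alpha\le0.25$. More recently, Hazra (2026) treats the gamma model, and Martin (2026) finds the leading term of the loss in the exponential, Rayleigh and extreme value models. Roy et al.~(2026) optimize the trade-off between variance and breakdown point over a large class of divergences. We know of no result that says how large the loss can be when the model itself varies over a nonparametric class. For the Wilcoxon test, the corresponding question was answered by the constant $0.864$ of Hodges and Lehmann (1956).

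In this article we answer it for natural exponential families with log-concave densities. Put
\begin{equation}
\tau=\frac{1+2\alpha}{(1+\alpha)^2}=1-\Big(\frac{\alpha}{1+\alpha}\Big)^2 .
\label{EQ:tau}
\end{equation}
For continuous one-parameter families and $0\le\alpha\le1$, Theorem 1 gives the worst-case efficiency in closed form. The least favorable model is the exponential for $\alpha$ up to about $0.43$, and an asymmetric Laplace model after that. For continuous families in dimension $p$, Theorem 2 gives the bound $\tau^{2p+2}$, whose exponent cannot be lowered. It also determines the worst case within a factor of four for every $p$ and $\alpha$.

For families on the integers, Theorem 3 shows that a positive uniform bound exists exactly when $\alpha\le1$. In that range the constant of Theorem 1 holds up to an error $O(\alpha^2/\sigma)$, where $\sigma$ is the standard deviation. We do not obtain the exact discrete constant for small $\sigma$.

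The closest mathematical result is the log-concavity of $t\mapsto t^p\int f^t$ for a log-concave density $f$; see Fradelizi, Madiman and Wang (2016), who trace its history. We borrow from that work the use of the perspective function $t\log f(x/t)$. The efficiency, however, involves $\int (x-\mu)^2f^t$. The weight $(x-\mu)^2$ is not log-concave, and the mean of $f^t$ moves with $t$. Our lemmas are designed to handle these two features.

Sections \ref{SEC:S} and \ref{SEC:ARE} describe the estimators and their efficiency. Section \ref{SEC:cont} treats continuous models and Section \ref{SEC:disc} discrete ones. Section \ref{SEC:choice} applies the bounds to the choice of $\alpha$, and Section \ref{SEC:concl} concludes.

\section{The $S$-Divergence Family}\label{SEC:S}

Let $A=1+\lambda(1-\alpha)$ and $B=\alpha-\lambda(1-\alpha)$. The $S$-divergence between densities $g$ and $f$ is
$$
S_{(\alpha,\lambda)}(g,f)=\frac1A\int f^{1+\alpha}-\frac{1+\alpha}{AB}\int f^Bg^A+\frac1B\int g^{1+\alpha},
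$$
with limits taken when $A$ or $B$ vanishes. In discrete models, densities are mass functions and integrals are sums. The choice $\alpha=0$ gives the power divergences, and $\lambda=0$ gives the DPD.

\section{The Minimum $S$-Divergence Estimators and their Efficiency}\label{SEC:ARE}

In a discrete model $\{f_\theta\}$, the minimum $S$-divergence estimator (MSDE) minimizes the divergence between the relative frequencies and $f_\theta$. For $\lambda=0$ the relevant part of the divergence is linear in $g$, so the estimator is also defined in continuous models without smoothing. With $u_\theta=\nabla\log f_\theta$, let
\begin{eqnarray*}
&& I=\int u_\theta u_\theta^Tf_\theta,\qquad J_\alpha=\int u_\theta u_\theta^Tf_\theta^{1+\alpha},\qquad
\xi_\alpha=\int u_\theta f_\theta^{1+\alpha},\\
&& V_\alpha=\int u_\theta u_\theta^Tf_\theta^{1+2\alpha}-\xi_\alpha\xi_\alpha^T .
\end{eqnarray*}
Under regularity conditions, the asymptotic variance at the model is $J_\alpha^{-1}V_\alpha J_\alpha^{-1}$. See Basu et al.~(1998) for $\lambda=0$, and Ghosh (2015, Corollary 1) for general $\lambda$ in discrete models. Our results concern this matrix, and they apply to the estimator wherever those limit theorems do.

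We define the asymptotic relative efficiency through the worst linear function of the parameter:
$$
\ARE_\alpha(f_\theta)=\min_{c\ne0}\frac{c^TI^{-1}c}{c^TJ_\alpha^{-1}V_\alpha J_\alpha^{-1}c}.
$$
For $p=1$ this is the usual ratio. We make the following assumptions.
\begin{enumerate}
\item[(E1)] The model is a natural exponential family, $f_\theta(x)\propto e^{\theta^Tx}f_0(x)$, on $\mathbb R^p$ with Lebesgue measure or on $\mathbb Z$ with counting measure.
\item[(E2)] The density $f_0$ is log-concave. On $\mathbb Z$ this means that its support is an interval with at least two points and that $f_0(x)^2\ge f_0(x-1)f_0(x+1)$.
\end{enumerate}
Examples are the normal location model, the gamma model with known shape at least one, and truncations of these to convex sets. On $\mathbb Z$ we have the Poisson, binomial and geometric models, and the negative binomial with known index at least one. Every log-concave density has exponential tails and so belongs to such a family.

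Write $f=f_\theta$, and let $X$ have density $f$ and mean $\mu$. Then $f$ is log-concave and $u_\theta(x)=x-\mu$. For $v\ne0$ put $u=v^T(X-\mu)$ and
$$
e(v)=\frac{(v^TJ_\alpha v)^2}{(v^TIv)(v^TV_\alpha v)}={\rm corr}^2\big(u,\;uf(X)^\alpha\big).
$$
For $c=J_\alpha v$, the Cauchy--Schwarz inequality gives $(v^TJ_\alpha v)^2\le(c^TI^{-1}c)(v^TIv)$. Hence
\begin{equation}
\ARE_\alpha(f)\ge\min_{v\ne0}e(v),
\label{EQ:dir}
\end{equation}
with equality when $p=1$. All efficiencies equal one at $\alpha=0$, so the proofs assume $\alpha>0$.

\section{Efficiency Bounds for Continuous Models}\label{SEC:cont}

We will use the theorem of Pr\'ekopa (1973): if $F(x,y)$ is log-concave on $\mathbb R^m\times\mathbb R^l$, then $\int F(x,y)\,dy$ is log-concave in $x$. The exponential tails of $f$ make all the integrals below finite and justify differentiating them in $t$.

Fix $v$ and write $e=e(v)$. An affine change of variables multiplies $f^\alpha$ by a constant. We may therefore assume that $u=X_1$, with mean zero and variance one. For $s\in\mathbb R$ and $t>0$ define
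$$
h(s,t)=\int_{\mathbb R^{p-1}}f\Big(\frac st,\frac yt\Big)^t\,dy ,
$$
so that $h(s,t)=f(s/t)^t$ when $p=1$. The function $(x,t)\mapsto t\log f(x/t)$ is concave. Thus $h$ is jointly log-concave, and $N(t)=\int h(s,t)\,ds=t^p\int f^t$ is log-concave.

Let $m(t)$ and $\sigma^2(t)$ be the mean and variance of the density $h(\cdot,t)/N(t)$. This is the density of $tX_1$ when $X$ has density proportional to $f^t$. Subscripts $0,1,2$ will denote evaluation at
$$
t_0=1,\qquad t_1=1+\alpha,\qquad t_2=1+2\alpha .
$$
In particular $h_i=h(\cdot,t_i)$, $N_0=\sigma_0=1$ and $m_0=0$. Finally put
$$
W_i(c)=\sigma_i^2+(m_i-c)^2,\qquad W_i=W_i(0),\qquad
\gamma=\frac{N_1^2}{N_0N_2},\qquad k=\frac{t_2^{p+2}}{t_1^{2p+2}} .
$$
Since $\int x_1f^{t_i}=t_i^{-p-1}N_im_i$ and $\int x_1^2f^{t_i}=t_i^{-p-2}N_iW_i$, we have
\begin{equation}
e=\tau^{p+2}\,\frac{W_1^2}{W_2/\gamma-km_1^2}.
\label{EQ:e}
\end{equation}
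We begin with four lemmas.

\begin{lemma}\label{LEM:conv}
For every $c\in\mathbb R$,
$$
\gamma\{2\sigma_1^2+(2m_1-c)^2\}\ge1+\sigma_2^2+(m_2-c)^2 .
$$
\end{lemma}
\noindent\textbf{Proof:}
Fix $s$. The function
$$
(y,r)\mapsto h(s/2-y,\,t_1-r)\,h(s/2+y,\,t_1+r),\qquad |r|<t_1,
$$
is log-concave and unchanged under $(y,r)\mapsto(-y,-r)$. Its integral over $y$ is therefore even and log-concave in $r$, and is largest at $r=0$. Comparing $r=0$ with $r=\alpha$ gives the pointwise inequality $h_1*h_1\ge h_0*h_2$ between convolutions. Multiply by $(s-c)^2$ and integrate.
\hfill$\square$

\begin{lemma}\label{LEM:bal}
For every $c_1\in\mathbb R$ there are $c_0,c_2$ with $c_0+c_2=2c_1$ and
$$
\gamma W_1(c_1)^2\ge W_0(c_0)W_2(c_2).
$$
If $f$ is symmetric about its mean, this holds with $c_0=c_1=c_2=0$.
\end{lemma}
\noindent\textbf{Proof:}
Let $W_i^\pm(c)=N_i^{-1}\int(s-c)_\pm^2h_i(s)\,ds$. If $c_0+c_2=2c_1$, there is an affine function $c(t)$ with $c(t_i)=c_i$. Each of the two functions $(s-c(t))_\pm^2h(s,t)$ is log-concave, so
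$$
\sqrt\gamma\,W_1^\pm(c_1)\ge\sqrt{W_0^\pm(c_0)W_2^\pm(c_2)} .
$$
Let $c_0$ run from $-\infty$ to $\infty$ with $c_2=2c_1-c_0$. The ratio $W_0^+(c_0)/W_0(c_0)$ moves continuously from $1$ to $0$, while $W_2^+(c_2)/W_2(c_2)$ moves from $0$ to $1$. Choose $c_0$ where they agree. The two right-hand sides then add up to $\sqrt{W_0(c_0)W_2(c_2)}$. In the symmetric case both ratios equal $1/2$ at $c_0=c_2=0$.
\hfill$\square$

\begin{lemma}\label{LEM:mono}
If $p=1$, then $\sigma(t)$ is nondecreasing and $|m_1|\le\alpha\sigma_1$.
\end{lemma}
\noindent\textbf{Proof:}
Write $f\propto e^{-\phi}$, where $\phi$ is convex and lower semicontinuous with minimum zero. For $r\ge0$ let $\{\phi\le r\}=[-b(r),a(r)]$. The functions $a$ and $b$ are concave, and $a+b\ge0$. The normalized version of $h(\cdot,t)$ is $H_t(s)=e^{-t\phi(s/t)}/n(t)$, where
$$
n(t)=\int_0^\infty e^{-r}\,t\,(a+b)(r/t)\,dr .
$$
This is nondecreasing in $t$, because $a+b$ is concave and nonnegative.

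For $0<y\le1/n(t)$ put $z=-\log\{y\,n(t)\}$. The set $\{H_t\ge y\}$ is the interval $[-tb(z/t),ta(z/t)]$, and the probability to its right is
$$
y\int_0^\infty e^{-r}\,t\,\Big\{a\Big(\frac{z+r}t\Big)-a\Big(\frac zt\Big)\Big\}\,dr .
$$
When $t$ increases with $y$ fixed, neither $z/t$ nor $(z+r)/t$ increases. By concavity of $a$, this probability does not decrease. The same holds on the left.

Let $Q_t$ be the quantile function of $H_t$. We have shown that the set $\{q:H_t(Q_t(q))\ge y\}$, which is empty when $y>1/n(t)$, shrinks as $t$ increases. Hence $Q_t'=1/H_t(Q_t)$ is nondecreasing in $t$. So is
$$
2\sigma^2(t)=\int_0^1\!\!\int_0^1\{Q_t(q)-Q_t(q')\}^2\,dq\,dq'.
$$

Now let a subscript $t$ denote moments under the density proportional to $f^t$. Log-concavity of $N$ gives the known bound $\Var_t(\log f)\le t^{-2}$. For $1\le t\le t_1$, therefore,
$$
\Big|\frac d{dt}\frac{m(t)}t\Big|=|{\rm Cov}_t(X,\log f)|\le\frac{\sigma(t)}{t^2}\le\frac{\sigma_1}{t^2}.
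$$
Integration gives $|m_1|/t_1\le\sigma_1\alpha/t_1$.
\hfill$\square$

\begin{lemma}\label{LEM:alg}
Let $\zeta\ge0$, $z=\zeta^2$ and $G(b)=\{1+(\zeta+b/2)^2\}^2$. Define
$$
\beta(z)=2z-z^2\ \ \mbox{for } z\le\tfrac14,\qquad
\beta(z)=\tfrac32z+\tfrac1{16}\ \ \mbox{for } z>\tfrac14 .
$$
Then, for $0\le b\le1$ and $0<\rho\le1$,
$$
\frac{G(\rho b)}{1+\rho b^2}\le(1+z)^2+\rho\,\beta(z).
$$
\end{lemma}
\noindent\textbf{Proof:}
First let $\rho=1$ and put $S=\zeta+b/2$. The derivative of $G(b)/(1+b^2)$ has the sign of $(S-b)(1-bS)$. If $\zeta\le1/2$, then $bS\le1$, and the maximum is at $b=2\zeta$. Its value is $1+4z=(1+z)^2+\beta(z)$.

If $\zeta>1/2$, then $S>b$, and the maximum is where $bS=1$. With $y=S^2$ at that point, its value is $y(1+y)$, and $z=y-1+1/(4y)$. The claim follows from
$$
(1+z)^2+\tfrac32z+\tfrac1{16}-y(1+y)=\frac{(y-1)^2(8y+1)}{16y^2}\ge0 .
$$

For general $\rho$, expansion shows that $\rho^{-1}[G(\rho b)-\{(1+z)^2+\rho\beta\}(1+\rho b^2)]$ equals
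$$
2\zeta(1+z)b-\beta-(1+z)^2b^2+\rho\Big(\frac{1+3z}2-\beta\Big)b^2+\frac{\rho^2\zeta b^3}2+\frac{\rho^3b^4}{16}.
$$
Since $\beta(z)\le(1+3z)/2$, this is nondecreasing in $\rho$. We have just shown that it is nonpositive at $\rho=1$.
\hfill$\square$

\bigskip
We can now determine the worst case for one-parameter models.

\begin{theorem}\label{THM:one}
Let $0\le\alpha\le1$ and $k=(1+2\alpha)^3/(1+\alpha)^4$. Define
\begin{equation}
e^*(\alpha)=\tau^3\,\frac{(1+z^*)^2}{1+(4-k)z^*},\qquad
z^*=\min\Big\{\alpha^2,\ \frac{2-k}{4-k}\Big\}.
\label{EQ:estar}
\end{equation}
In every model on $\mathbb R$ satisfying (E1) and (E2), at every parameter value,
$$
\ARE_\alpha(f_\theta)\ge e^*(\alpha).
$$
Equality holds for the exponential density when $z^*=\alpha^2$, and for an asymmetric Laplace density otherwise.
\end{theorem}
\noindent\textbf{Proof:}
We first bound $W_2/\gamma$. Lemma \ref{LEM:bal} does not tell us where $c_0$ and $c_2$ lie, so we choose $c_1$ in such a way that $c_2=0$ is the worst possibility.

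Put $\kappa=m_2/W_2$. By Lemma \ref{LEM:mono}, $|\kappa|\le1/(2\sigma_2)\le1/2$. So there is $a\in[-1,1]$ with $a/(1+a^2)=\kappa$, and
\begin{equation}
|a|\le2|\kappa|\le1/\sigma_2\le1/\sigma_1 .
\label{EQ:a}
\end{equation}
Take $c_1=-a/2$. Any admissible pair has the form $c_0=-a-\eta$, $c_2=\eta$. With $D_0=1/(1+a^2)$ and $D_2=1/W_2$,
\begin{eqnarray*}
\frac{W_0(c_0)W_2(c_2)}{(1+a^2)W_2}&=&(1+2\kappa\eta+D_0\eta^2)(1-2\kappa\eta+D_2\eta^2)\\
&=&1+\eta^2\big\{D_0+D_2-4\kappa^2+2\kappa(D_2-D_0)\eta+D_0D_2\eta^2\big\}.
\end{eqnarray*}
The quadratic in braces is nonnegative for all $\eta$ if $\kappa^2/D_0+\kappa^2/D_2\le1$, as its discriminant shows.

To check this condition, put $\pi_0=a^2/(1+a^2)\le1/2$ and $\pi_2=\sigma_2^2/W_2$. Then $\kappa^2/D_0=\pi_0$ and $\kappa^2/D_2=1-\pi_2$. Moreover
$$
\pi_2(1-\pi_2)=\sigma_2^2\kappa^2\ge\kappa^2=\pi_0(1-\pi_0),
$$
so $\pi_2\ge\pi_0$, as required. Lemma \ref{LEM:bal} now gives
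\begin{equation}
\frac{W_2}\gamma\le\frac{\{\sigma_1^2+(m_1+a/2)^2\}^2}{1+a^2}.
\label{EQ:W2}
\end{equation}

Let $\zeta=|m_1|/\sigma_1$, $z=\zeta^2$, $\rho=\sigma_1^{-2}$ and $b=|a|\sigma_1$. By Lemma \ref{LEM:mono} and (\ref{EQ:a}), we have $z\le\alpha^2$, $\rho\le1$ and $b\le1$. The right side of (\ref{EQ:W2}) is at most $\sigma_1^4G(\rho b)/(1+\rho b^2)$. Also $W_1^2=\sigma_1^4(1+z)^2$ and $m_1^2=\sigma_1^4\rho z$. Thus (\ref{EQ:e}) and Lemma \ref{LEM:alg} yield
\begin{equation}
\frac{\tau^3}e\le1+\rho\,\frac{\beta(z)-kz}{(1+z)^2}.
\label{EQ:last}
\end{equation}
Define
$$
\Psi(z)=\frac{(2-k)z-z^2}{(1+z)^2}=\frac{1+(4-k)z}{(1+z)^2}-1 .
$$
As $\alpha$ runs over $[0,1]$, $k$ increases from $1$ to $27/16$. The function $\Psi$ increases up to $(2-k)/(4-k)$ and decreases afterwards. Its maximum on $[0,\alpha^2]$ is therefore $\Psi(z^*)\ge0$.

If $z\le1/4$, the fraction on the right of (\ref{EQ:last}) is $\Psi(z)\le\Psi(z^*)$. If $z>1/4$, then $\alpha>1/2$, so $k\ge128/81>3/2$ and
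$$
\beta(z)-kz=\tfrac1{16}-(k-\tfrac32)z\le\tfrac7{16}-\tfrac k4 .
$$
The last quantity is positive and is the numerator of $\Psi(1/4)$. The fraction is then at most $\Psi(1/4)\le\Psi(z^*)$. In both cases $\tau^3/e\le1+\Psi(z^*)$, which is the asserted bound. The cases of equality are computed in Example 1 below.
\hfill$\square$

\bigskip
The next theorem holds in every dimension and needs no restriction on $\alpha$.

\begin{theorem}\label{THM:p}
Let $\alpha\ge0$. In every model on $\mathbb R^p$ satisfying (E1) and (E2), at every parameter value,
$$
\ARE_\alpha(f_\theta)\ge\max\big\{\tau^{2p+2},\ \tfrac14\tau^{p+2}\big\}.
$$
For each $p$, no exponent smaller than $2p+2$ makes the first bound valid for all $\alpha$. If $f_\theta$ is symmetric about its mean, then $\ARE_\alpha(f_\theta)\ge\tau^{p+2}$, with equality for $f_\theta(x)\propto e^{-\|x\|}$.
\end{theorem}
\noindent\textbf{Proof of the first bound:}
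By (\ref{EQ:dir}) it suffices to bound $e$. Let $w=f(X)^\alpha/E[f(X)^\alpha]$, and put
$$
\xi=E[uw],\qquad J=E[u^2w],\qquad V=\Var(uw),\qquad L=\tau^{-p-1}.
$$
Then $e=J^2/V$, and we must show that $V\le L^2J^2$. Let
$$
\Delta=E[w^2]E[u^2w^2]-(E[uw^2])^2
$$
be the Gram determinant of $w$ and $uw$. From the definitions,
\begin{eqnarray*}
&&\gamma=\frac{\tau^{-p}}{E[w^2]},\qquad m_1=t_1\xi,\qquad\sigma_1^2=t_1^2(J-\xi^2),\\
&&\sigma_2^2=\frac{t_2^2\Delta}{(E[w^2])^2},\qquad W_2=\frac{t_2^2(V+\xi^2)}{E[w^2]} .
\end{eqnarray*}
Lemma \ref{LEM:conv} with $c=2m_1$ gives $\gamma\sigma_1^2\ge(1+\sigma_2^2)/2\ge\sigma_2$, that is,
\begin{equation}
\sqrt\Delta\le L(J-\xi^2).
\label{EQ:gram}
\end{equation}
With $c=0$ it gives $2Lt_2(J+\xi^2)\ge E[w^2]+t_2^2(V+\xi^2)$. Since $2Lt_2-t_2^2\le L^2$ and $E[w]=1$, this implies
\begin{equation}
t_2^2V\le2Lt_2J-1+L^2\xi^2-\Var(w).
\label{EQ:lin}
\end{equation}

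If $\Var(w)\ge L^2\xi^2$, then (\ref{EQ:lin}) gives $t_2^2V\le2Lt_2J-1\le t_2^2L^2J^2$, and we are done.

Suppose instead that $\sd(w)<L|\xi|$. Write $uw=\xi w+y$, where $y=(u-\xi)w$ has mean zero. The Gram determinant of $w$ and $y$ is also $\Delta$, so
$$
\Delta=E[w^2]\Var(y)-{\rm Cov}(w,y)^2\ge\{E[w^2]-\Var(w)\}\Var(y)=\Var(y).
$$
By the triangle inequality and (\ref{EQ:gram}),
$$
\sqrt V\le|\xi|\,\sd(w)+\sd(y)\le L\xi^2+L(J-\xi^2)=LJ .
$$

\medskip
\noindent\textbf{Proof of the remaining bounds:}
We follow the classical quantile proof of the Pr\'ekopa--Leindler inequality. Let $Q_i$ be the quantile function of $h_i/N_i$ for $i=0,2$, and put $Q=(Q_0+Q_2)/2$. Log-concavity of $h$ gives
$$
h_1(Q)\,Q'\ge\sqrt{h_0(Q_0)Q_0'\;h_2(Q_2)Q_2'}=\sqrt{N_0N_2}.
$$
Multiplying by $Q^2$ and integrating, we get $\sqrt\gamma\,W_1\ge\int_0^1Q^2$. Since $Q_0$ and $Q_2$ are increasing, $\int_0^1Q_0Q_2\ge m_0m_2=0$. Hence
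$$
\sqrt\gamma\,W_1\ge(1+W_2)/4\ge\sqrt{W_2}/2 ,
$$
and (\ref{EQ:e}) gives $e\ge\tau^{p+2}/4$.

In the symmetric case Lemma \ref{LEM:bal} gives $\gamma W_1^2\ge W_2$, so $e\ge\tau^{p+2}$. The two sharpness claims are verified in Example 2.
\hfill$\square$

\begin{corollary}
Let $e_p^*(\alpha)$ be the infimum of $\ARE_\alpha$ over all models on $\mathbb R^p$ satisfying (E1) and (E2). Then
$$
1-e_p^*(\alpha)\le2(p+1)\Big(\frac\alpha{1+\alpha}\Big)^2,\qquad
\tfrac14\tau^{p+2}\le e_p^*(\alpha)\le\tau^{p+2},
$$
and the constant $2(p+1)$ is best possible. As $p\to\infty$, the sequence $e_p^*(\alpha_p)$ stays away from zero if and only if $\alpha_p=O(p^{-1/2})$.
\end{corollary}
\noindent\textbf{Proof:}
Combine Theorem \ref{THM:p} with (\ref{EQ:tau}) and Bernoulli's inequality. The constant is attained as $\alpha\to0$ in Example 2.
\hfill$\square$

\bigskip
Both examples use one computation. Suppose that, in the standardized coordinates, $f(x)=f(x^0)e^{-\phi(x-x^0)}$ with $\phi$ positively homogeneous of degree one. Then $f(x/t)^t=f(x^0)^te^{-\phi(x-tx^0)}$. Hence $\gamma=1$, $\sigma(t)=1$ and $m(t)=(t-1)x_1^0$, and (\ref{EQ:e}) becomes
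\begin{equation}
e=\tau^{p+2}\frac{(1+z)^2}{1+(4-k)z},\qquad z=\alpha^2(x_1^0)^2 .
\label{EQ:cone}
\end{equation}

\bigskip
\noindent\textbf{Example 1: Exponential and Asymmetric Laplace Models}\\
Let $f(x)$ be proportional to $e^{-x/a}$ for $x\ge0$ and to $e^{x/b}$ for $x<0$. Here $a>0$ and $0\le b\le a$, and $b=0$ means the exponential density. The mean is $a-b$ and the variance is $a^2+b^2$. So (\ref{EQ:cone}) holds with
$$
z=\alpha^2\frac{(a-b)^2}{a^2+b^2}.
$$
This takes every value in $[0,\alpha^2]$, including $z^*$, and it equals $\alpha^2$ for the exponential. Thus $e^*(\alpha)$ is attained. The two terms defining $z^*$ in (\ref{EQ:estar}) cross once, at $\alpha\approx0.43$.

\bigskip
\noindent\textbf{Example 2: Multivariate Models}\\
For $f(x)\propto e^{-\|x\|}$ with the Euclidean norm, the matrices $I$, $J_\alpha$ and $V_\alpha$ are multiples of the identity. Formula (\ref{EQ:cone}) holds with $z=0$, so $\ARE_\alpha=\tau^{p+2}$.

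For $p$ independent standard exponential coordinates, $v=(1,\ldots,1)^T$ is an eigenvector of all three matrices, and therefore $\ARE_\alpha\le e(v)$. Here (\ref{EQ:cone}) holds with $z=p\alpha^2$. As $\alpha\to0$ we have $k=1+O(\alpha)$ and $\tau=1-\alpha^2+O(\alpha^3)$, so
$$
e(v)=1-(2p+2)\alpha^2+O(\alpha^3).
$$
This rules out any exponent smaller than $2p+2$.

\bigskip
Assumption (E2) cannot simply be dropped. Fix $\alpha>0$, and let the known shape of a gamma model decrease to $2\alpha/(1+2\alpha)$. Then $V_\alpha\to\infty$, while $I$ and $J_\alpha$ have finite positive limits. The efficiency therefore tends to zero.

\section{Efficiency Bounds for Discrete Models}\label{SEC:disc}

On the integers a distribution can be close to a point mass, and no change of scale removes this. As a result, $\alpha=1$, the customary upper limit of the tuning parameter, becomes a threshold.

\begin{theorem}\label{THM:disc}
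Consider models on $\mathbb Z$ satisfying (E1) and (E2), and let $\sigma^2$ be the variance of $f_\theta$. There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item If $0\le\alpha\le1$, then $\ARE_\alpha(f_\theta)\ge1/(1+C\alpha^2)$.
\item If $0\le\alpha\le1$, then $\ARE_\alpha(f_\theta)\ge e^*(\alpha)-C\alpha^2/\sigma$. Along a sequence of one-sided or two-sided geometric laws with $\sigma\to\infty$, the efficiency tends to $e^*(\alpha)$.
\item If $\alpha>1$, the infimum of $\ARE_\alpha(f_\theta)$ over these models is zero.
\end{enumerate}
\end{theorem}

In the proof, $C$ may change from line to line. Place a mode of $f=f_\theta$ at zero, and put $Y(x)=\log\{f(0)/f(x)\}$. This is a nonnegative convex sequence, equal to $\infty$ off the support. Let $u=X-\mu$.

\medskip
\noindent\textbf{Proof of part 1:}
After a reflection we may assume $y:=Y(1)\le Y(-1)$. Then $y$ is finite, and $T=Y-y$ is nonnegative away from zero. Let $q=P(X\ne0)$. We need three estimates.

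First, $|\mu|<6\sigma$. Indeed, suppose $\mu\ge6\sigma$. The integers $i,\ldots,j$ in $(\mu-2\sigma,\mu+2\sigma)$ carry mass at least $3/4$, and $i>4\sigma>j-i$. The disjoint block $0,\ldots,j-i$ carries at least as much mass, which is impossible. The case $\mu\le-6\sigma$ is the same. Hence $E[X^2]\le C\sigma^2$.

Second, $qe^y\le C$. This is clear if $y\le1$, and otherwise it follows from $q\le2\sum_{i\ge1}e^{-iy}$. Since $\mu^2\le qE[X^2]$, we obtain
\begin{equation}
\mu^2e^{2y}q\le C\sigma^2 .
\label{EQ:atom}
\end{equation}

Third, for $j=0$ and $j=2$,
$$
\sum_{x\ne0}x^je^{-T(x)/2}\le C\sum_{x\ne0}x^je^{-T(x)}.
$$
For positive $x$, group the terms in pairs and use $T(2i)\ge T(2i-1)\ge2T(i)$. For negative $x$, the same argument applies, with a further factor $e^{1/2}$, if $T(-1)\le1$. If $T(-1)>1$, then $T(-i)\ge i$. The negative terms on the left then have a bounded sum, while the sum on the right is at least one. Together with the first estimate, this gives
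\begin{equation}
E[u^2T_+^2]\le C\sigma^2 .
\label{EQ:T}
\end{equation}

Now let $w=e^{-\alpha T}$, which is proportional to $f^\alpha$. Put $J=E[u^2w]$, $V=\Var(uw)$ and
$$
R=u(w-1)+\mu(e^{\alpha y}-1).
$$
Then $R=0$ when $X=0$. Elsewhere $|R|\le\alpha|u|T+\alpha|\mu|e^y$, because $\alpha\le1$. By (\ref{EQ:atom}) and (\ref{EQ:T}), $E[R^2]\le C\alpha^2\sigma^2$.

The quantity $V-J^2/\sigma^2$ is the residual variance in the linear regression of $uw$ on $u$, so it is at most $E[R^2]$. Jensen's inequality and (\ref{EQ:T}) give
$$
J\ge E[u^2e^{-T_+}]\ge\sigma^2\exp\{-E[u^2T_+]/\sigma^2\}\ge\sigma^2/C .
$$
Hence $1/\ARE_\alpha-1=(V-J^2/\sigma^2)\sigma^2/J^2\le C\alpha^2$.

\medskip
\noindent\textbf{Proof of part 2:}
Extend $Y$ to $\mathbb R$ by linear interpolation, with $Y=\infty$ outside the convex hull of the support. Let $\tilde f\propto e^{-Y}$ be the resulting log-concave Lebesgue density. Put $n=1/f(0)=\sum_xe^{-Y(x)}$. Fewer than $3n$ integers have $Y\le1$, so $Y(\pm\lceil3n\rceil)>1$. By convexity,
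\begin{equation}
Y(x)\ge|x|/(4n)-1\qquad(x\in\mathbb R).
\label{EQ:tail}
\end{equation}
In particular $\sigma\le Cn$. When $n$ is below any fixed constant, the desired inequality follows from part 1. So assume that $n$ is large.

Let $\eta=(1-e^{-\alpha Y})/\alpha$. For $0\le i,j\le2$ define $g_{ij}(x)=\eta(x)^i(x/n)^je^{-Y(x)}$. By (\ref{EQ:tail}) and $0\le\eta\le Y$,
$$
|g_{ij}|\le Ce^{-Y/2},\qquad|g_{ij}'|\le Ce^{-Y/2}(|Y'|+1/n).
$$
The function $Y$ is monotone on each side of zero, and $g_{ij}$ has at most two jumps. So the total variation of $g_{ij}$ is at most $C$. Consequently, the moments $n^{-1}\sum g_{ij}$ and $n^{-1}\int g_{ij}$ are bounded and differ by at most $C/n$.

For either $f$ or $\tilde f$, let $u$ now denote the centered version of $X/n$. Since $e^{-\alpha Y}=1-\alpha\eta$,
$$
\frac1{\ARE_\alpha}-1=\alpha^2\,\frac{E[u^2]\Var(u\eta)-(E[u^2\eta])^2}{(E[u^2(1-\alpha\eta)])^2}.
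$$
The fraction is a rational function of $\alpha$ and the nine moments. Its denominators involve only the total mass and $E[u^2e^{-\alpha Y}]$.

For $f$ the total mass is one. Also $E[u^2]\ge1/C$, since every atom is at most $1/n$, and $E[u^2Y]\le C$ by (\ref{EQ:tail}). Jensen's inequality then gives $E[u^2e^{-\alpha Y}]\ge1/C$. For large $n$ the fraction is therefore Lipschitz, with an absolute constant, on the segment joining the two sets of moments. Since efficiencies are at most one, it follows that
$$
|\ARE_\alpha(f)-\ARE_\alpha(\tilde f)|\le C\alpha^2/n\le C\alpha^2/\sigma .
$$
Theorem \ref{THM:one}, applied to $\tilde f$, proves the inequality.

For the limit, dilate the extremal density of Example 1 by a large factor and restrict it to $\mathbb Z$. This gives a one-sided or two-sided geometric law whose interpolation $\tilde f$ is again extremal.

\medskip
\noindent\textbf{Proof of part 3:}
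Fix $0<\delta<1$, and let $f(\pm1)=q(1\pm\delta)$ and $f(0)=1-2q$. For small $q$ this law is log-concave, with $\mu=2q\delta$ and $\sigma^2\sim2q$. Put $\psi(x)=(x-\mu)f(x)^\alpha$. As $q\to0$, we have $\psi(\pm1)=O(q^\alpha)=o(q)$ and $\psi(0)\sim-2q\delta$.

Thus $\{\psi-\psi(0)\}/(2q\delta)$ vanishes at zero and tends to one at $\pm1$. Its variance is asymptotic to $2q$, and its covariance with $X$ is asymptotic to $2q\delta$. Hence $\ARE_\alpha(f)\to\delta^2$, and $\delta$ may be taken arbitrarily small.
\hfill$\square$

\section{Comparison with Numerical Efficiencies: Choice of the Tuning Parameter}\label{SEC:choice}

Table \ref{TAB:bounds} sets the bounds beside two rows of Table 1 of Ghosh (2015). Up to $\alpha=0.3$, the entries for the geometric model with $\theta=0.1$ agree with $e^*(\alpha)$ to within $0.03$ percentage points. Theorem \ref{THM:one} explains this: that law is close to the exponential, which is the least favorable continuous model in this range.

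\begin{table}[h]
\caption{Efficiency bounds for continuous one-parameter models, and efficiencies reported by Ghosh (2015) for two discrete models (in percent)}
\label{TAB:bounds}
\begin{tabular}{l|rrrrrr}
\hline\noalign{\smallskip}
$\alpha$ & 0.05 & 0.1 & 0.3 & 0.5 & 0.7 & 1\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Bound $\tau^4$ of Theorem \ref{THM:p} & 99.10 & 96.73 & 80.34 & 62.43 & 47.56 & 31.64\\
Exact worst case $e^*(\alpha)$ & 99.10 & 96.77 & 81.91 & 68.12 & 56.03 & 41.42\\
\noalign{\smallskip}\hline\noalign{\smallskip}
Geometric, $\theta=0.1$ & 99.10 & 96.78 & 81.93 & 68.42 & 59.24 & 51.06\\
Poisson, $\theta=15$ & 99.66 & 98.83 & 92.09 & 83.76 & 75.71 & 65.59\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

For continuous models satisfying (E1) and (E2), the bounds allow $\alpha$ to be chosen with no calculation specific to the model.
\begin{enumerate}
\item With one parameter, $\alpha=1/8$ guarantees more than $95\%$ efficiency. The two ends of the range recommended by Ghosh (2015), $\alpha=0.1$ and $\alpha=0.25$, guarantee more than $96.7\%$ and $85.8\%$. At $\alpha=1$ the guarantee is exactly $567/1369$.

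\item With $p$ parameters, any $\alpha\le\sqrt{\epsilon/(2p+2)}$ keeps the loss at most $\epsilon$ for every linear function of $\theta$. By Corollary 1, the order $p^{-1/2}$ is necessary.

\item In regression with a scalar response, a reweighting removes the dependence on the number of coefficients. Let the $i$th of several independent responses have density $f_i$ and natural parameter $\theta_i$. Let $d_i$ be the gradient of $\theta_i$ with respect to the coefficients, and define $u_i,\xi_i,I_i,J_i,V_i$ from $f_i$ as in Section \ref{SEC:ARE}. The estimating function $\sum_id_i(J_i/V_i)(u_if_i^\alpha-\xi_i)$ has inverse sandwich variance $\sum_id_id_i^TJ_i^2/V_i$. For $\alpha\le1$ and every design, Theorem \ref{THM:one} shows that this is at least $e^*(\alpha)$ times the Fisher information $\sum_id_id_i^TI_i$.
\end{enumerate}

\section{Conclusion}\label{SEC:concl}

The small efficiency loss seen in tables for particular models is a consequence of log-concavity. For continuous natural exponential families we have found the exact worst case with one parameter and $\alpha\le1$, and the optimal exponent in every dimension. For families on the integers a uniform guarantee exists exactly when $\alpha\le1$, and it approaches the continuous one as the variance grows.

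Two constants remain undetermined. We have not evaluated $C$ in Theorem \ref{THM:disc}, so the percentages of Section \ref{SEC:choice} apply to count data only up to the error term stated there. For $p\ge2$, the worst case is known to second order at $\alpha=0$ and within a factor of four in general, but not exactly.

\end{document}
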